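\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{problem}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ad}{ad}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
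\newcommand{\sZ}{\mathsf{Z}}

\title{Anticoncentration in quantum Gibbs states at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How likely is the most likely outcome when an extensive observable is measured in a thermal state? We show that, in the Gibbs state of any local Hamiltonian at any positive temperature, a sum of $n$ local terms of comparable size falls in a given unit interval with probability $O(1/\sqrt n)$. Nothing is required to commute, and no decay of correlations is assumed. On a lattice the implied constant is $e^{O(1+\beta)}$, and the dependence on both $n$ and $\beta$ is optimal.

This quantum Littlewood--Offord inequality comes from a general bound: the thermal expectation of a shallow circuit, a quantum cellular automaton, or a short-time evolution is exponentially small in its total influence, a quantity computed at infinite temperature. In particular, Pauli strings have exponentially small expectations, and the charge sectors of a finite on-site symmetry are locally indistinguishable up to an exponentially small error. The main tool is that truncation errors for the local annihilators of the purified Gibbs state multiply over disjoint regions.
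\end{abstract}

\section{Introduction}

A system at positive temperature fluctuates. For classical spins this is easy to quantify, because each spin remains random after all the others have been fixed. For quantum spins there is no such conditioning, and even the simplest lower bounds on fluctuations take work. Anshu, Arunachalam, Kuwahara and Soleimanifar~\cite{AAKS} based their algorithm for Hamiltonian learning on one such bound. They considered a Gibbs state and a second, unrelated, local operator,
\[
\rho=\frac{e^{-\beta H}}{\tr[e^{-\beta H}]},\qquad W=\sum_{\ell=1}^m v_\ell E_\ell ,
\]
and bounded from below the variance in $\rho$ of $W$ and its quasi-local relatives. Ji and Wang~\cite{JW} have recently shown that the variance of $W$ is at least $e^{-O(1+\beta)}\|v\|_2^2$.

The argument of~\cite{AAKS} passes through a finer object than the variance: the probability that a measurement of the observable lands in a short interval. For the learning problem it only matters whether this probability is close to one. In this paper we ask how large it can really be. Variance bounds do not settle this. A distribution with two atoms at $\pm\sqrt n$ has extensive variance, and when phases coexist the variance is dominated by the distance between the peaks, whatever their shape. The question has several other motivations.

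\paragraph{Littlewood--Offord theory.}
Erd\H{o}s~\cite{Erd} proved that a sum of $n$ independent random signs, with weights at least one, lies in a unit interval with probability $O(1/\sqrt n)$. This is the case $\beta=0$, $E_\ell=Z_\ell$ of our question. One would like to know whether the bound survives both strong correlations and noncommutativity.

\paragraph{Statistical mechanics.}
For $W=H$, an anticoncentration bound limits the number of energy levels in a narrow shell. For $W\ne H$, it shows that a thermal state is spread over many levels of $W$, which is an input to proofs of equilibration after a quench~\cite{FBC}. Such bounds have been derived from central limit theorems, which can fail at phase transitions and in ordered phases.

\paragraph{Symmetry.}
The Fourier transform of the distribution of $W$ is $\tr[\rho e^{itW}]$, the expectation of a unitary acting on the whole system. String order parameters and symmetry-twisted partition functions have the same form. In a ground state these can have modulus one. One expects any positive density of thermal excitations to suppress them exponentially, and we prove that it does.

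\section{Main results}

Let $\Lambda$ be a set of $n$ qudits of dimension $d$, with an integer-valued metric and closed balls $B(i,r)$. We assume $|B(i,r)|\le F(r)$ and treat two geometries together:
\[
\begin{array}{lll}
\text{lattices of dimension }D\ge1: & F(r)=(2r+1)^D, & K_\beta:=e^{1+\beta};\\[2pt]
\text{graphs of degree less than }\Delta,\ \Delta\ge2: & F(r)=\Delta^r, & K_\beta:=(2+\beta)^{2+\beta}.
\end{array}
\]
Fix an integer $\kappa\ge1$. The Hamiltonian is $H=\sum_i h_i$, where $h_i$ is Hermitian, is supported in $B(i,\kappa)$, and has norm at most one. Its Gibbs state at inverse temperature $\beta>0$ is $\rho$, and $\eta$ is the maximally mixed state.

The letter $C$ denotes constants that depend only on $d$, $\kappa$, $F$ and any parameters declared fixed. They never depend on $n$ or $\beta$. We write $c_\beta$ for a quantity of the form $K_\beta^{-C}$, so that $c_\beta=e^{-O(1+\beta)}$ on a lattice. Both may change from line to line.

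\begin{problem}[Thermal anticoncentration]\label{prob}
Let $W=\sum_\ell v_\ell E_\ell$ with $v\in\mathbb R^m\setminus\{0\}$. Each $E_\ell$ is Hermitian, traceless and supported in a ball of radius $\kappa$, and $\tr[E_kE_\ell\,\eta]=\delta_{k\ell}$. For an interval $I$, let $\Pr[W\in I]$ be the weight that $\rho$ gives to the eigenspaces of $W$ with eigenvalues in $I$. How large can $\Pr[W\in I]$ be?
\end{problem}

\begin{thm}[Anticoncentration]\label{thm:anti}
There is a constant $t_0>0$, independent of $\beta$, such that
\begin{equation}\label{eq:char}
\big|\tr[\rho\, e^{itW}]\big|\le \exp\big(-c_\beta t^2\|v\|_2^2\big)\qquad\text{for }|t|\le t_0/\|v\|_\infty .
\end{equation}
Moreover, for every interval $I$,
\begin{equation}\label{eq:ball}
\Pr[W\in I]\le \frac{1}{c_\beta}\cdot\frac{|I|+\|v\|_\infty}{\|v\|_2}.
\end{equation}
\end{thm}

We derive this from an inequality for unitaries. As in~\cite{AAKS}, let $O_{(i)}=O-\tr_i[O]\otimes\one_i/d$ be the part of an operator $O$ that acts on site $i$. The \emph{influences}~\cite{MO} of $O$ are
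\[
\Inf_i(O)=\tr\big[O_{(i)}^\dagger O_{(i)}\,\eta\big],\qquad \Inf(O)=\sum_{i}\Inf_i(O).
\]
The total influence of a Pauli string is its weight. That of a product unitary $\bigotimes_i u_i$ is $\sum_i(1-|\tr u_i|^2/d^2)$.

\begin{definition}[Local unitaries]\label{def:U}
A unitary $U$ is \emph{generated with strengths} $(\omega_i)$ if $U=U(1)$, where $U(0)=\one$ and $\dot U(s)=iV(s)U(s)$. Here $V(s)=\sum_iV_i(s)$, and $V_i(s)$ is Hermitian, piecewise continuous in $s$, supported in $B(i,\kappa)$, and of norm at most $\omega_i$.

A unitary $U$ is a \emph{cellular automaton of range $\kappa$} if $UOU^\dagger$ is supported in $B(i,\kappa)$ whenever $O$ is supported on site $i$.
\end{definition}

\begin{thm}[Influence inequality]\label{thm:inf}
Fix $J\ge1$. The bound
\[
\big|\tr[\rho\,U]\big|\le \exp\big(-c_\beta\Inf(U)\big)
\]
holds in each of the following cases:
\begin{itemize}
\item[(a)] $U$ is generated with strengths $\omega_i\le J$ such that $\sum_i\omega_i^2\le J\Inf(U)$;
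\item[(b)] $U$ is a cellular automaton of range $\kappa$.
\end{itemize}
\end{thm}

Case (a) includes the unitaries in~\eqref{eq:char} and every bounded-time local evolution with influence $\Omega(n)$. Case (b) includes all product unitaries, all local circuits of bounded depth, and the unit translations of a torus. For Pauli strings we can also allow an arbitrary operator on the remaining sites.

\begin{thm}[Operators charged at many sites]\label{thm:xor}
Let $O$ be any operator and $S\subseteq\Lambda$. Suppose that for every $j\in S$ there is a unitary $Q_j$ on site $j$ with $Q_jOQ_j^\dagger=\zeta_jO$, where $\zeta_j\neq1$ is a $d$th root of unity. Then
\[
\big|\tr[\rho\,O]\big|\le \|O\|\,e^{-c_\beta|S|}.
\]
\end{thm}

Take $O=P\otimes O'$, where $P$ is a Pauli string with support $S$, and optimize over $O'$. This gives $\|\tr_S[\rho P]\|_1\le e^{-c_\beta|S|}$. Thus, if any set of qubits is measured, the parity of the outcomes is exponentially close to a fair coin, even for an observer who holds the rest of the lattice.

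We record two consequences of Theorem~\ref{thm:inf}. The first removes the upper bound on the coefficients when the terms of $W$ commute with each other. They need not commute with $H$.

\begin{cor}[Erd\H{o}s's bound in a Gibbs state]\label{cor:erdos}
Let $d=2$ and let the $E_\ell$ in Problem~\ref{prob} be commuting Pauli strings. If $|v_\ell|\ge1$ for at least $N\ge1$ indices, then $\Pr[W\in I]\le c_\beta^{-1}N^{-1/2}$ for every interval $I$ of length one.
\end{cor}

\begin{cor}[Charge sectors]\label{cor:sectors}
Fix a compact Lie group $G$ and a unitary representation $u$ on $\mathbb C^d$ such that $u(g)$ is a scalar only when $g$ is the identity. For an irreducible representation $\lambda$ of dimension $d_\lambda$, let $\Pi_\lambda$ project onto the $\lambda$-isotypic component of $u^{\otimes n}$. Then
\[
\tr[\rho\,\Pi_\lambda]\le c_\beta^{-1}d_\lambda^2\,n^{-\dim G/2}.
\]
If $G$ is finite, then for every $X\subseteq\Lambda$,
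\begin{equation}\label{eq:sectors}
\Big\|\tr_{X^c}[\Pi_\lambda\rho]-\frac{d_\lambda^2}{|G|}\tr_{X^c}[\rho]\Big\|_1\le d_\lambda\, d^{|X|}e^{-c_\beta(n-|X|)}.
\end{equation}
\end{cor}

With $X=\emptyset$, inequality~\eqref{eq:sectors} says that sector $\lambda$ has weight $d_\lambda^2/|G|$ up to an exponentially small error. When $H$ is symmetric, it also says that the Gibbs state restricted to one sector is exponentially close to $\rho$ on every set containing a small enough constant fraction of the sites.

These bounds are sharp on lattices. For $H=W=\sum_iZ_i$ and $U=e^{itW}$ we have
\[
|\tr[\rho U]|^2=\big(1-\sin^2t/\cosh^2\beta\big)^n,\qquad \Inf(U)=n\sin^2t,
\]
and the largest atom of $W$ is of order $\cosh\beta/\sqrt n$ for large $n$. So only the constant $C$ in $c_\beta$ can be improved in Theorems~\ref{thm:anti}, \ref{thm:inf} and~\ref{thm:xor}. Some locality of $U$ is also needed. For even $n$, the unitary $\one-\frac12(\one+X^{\otimes n})(\one+Z^{\otimes n})$ has influence $3n/4$ and expectation $1/2$ in $\eta$.

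\section{Proof overview}

\subsection{Review of the classical case}

Let $H$ and $W$ be classical. Choose a positive density of well-separated sites and condition on all other spins. The chosen spins become independent, and each takes every value with probability at least $e^{-O(1+\beta)}$. The conditional characteristic function is therefore a product of factors of modulus less than one, which leads to~\eqref{eq:char}. This argument goes back to Dobrushin and Tirozzi~\cite{DT}.

The direct quantum version of the bound on conditional probabilities would be $Q\rho Q^\dagger\preceq C_\beta\,\rho$ for single-site unitaries $Q$. This amounts to a bound on $\|e^{\beta H/2}Qe^{-\beta H/2}\|$, which holds for chains~\cite{Ara} and can fail in two dimensions~\cite{Bou}. A weaker, H\"older-type comparison is proved in~\cite{AAKS}, but it does not provide independent gains at different sites.

\subsection{The quantum case}

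We regard $\Psi=\sqrt\rho$ as a unit vector. Then $\tr[\rho U]$ is the overlap of $\Psi$ with $U\Psi$, and the task is to show that these vectors are almost orthogonal.

\paragraph{Annihilators.}
Averaging a local operator over a short time gives a quasi-local operator $A$ with $A\sqrt\rho=\sqrt\rho\,\widetilde A$, where $\widetilde A$ is also bounded and quasi-local. This relation is a linear constraint on $\Psi$. The vector $U\Psi$ obeys the same constraint with $UAU^\dagger$ in place of $A$. We show that the two systems of constraints disagree by at least $\Inf(U)/8$, in the sense of an operator inequality (Lemma~\ref{lem:sens}). No information about the correlations of $\rho$ is used.

\paragraph{Truncation errors multiply.}
Quasi-local constraints alone cannot give a bound exponential in the volume. The vector $|0^n\rangle+\epsilon|1^n\rangle$ is annihilated by operators within $O(\epsilon)$ of the single-site lowering operators, yet its overlap with $|1^n\rangle$ is $\epsilon$. On a $D$-dimensional cube, $\epsilon=e^{-n^{1/D}}$ qualifies as an exponentially decaying tail. Gibbs states have a further property that excludes this example. If $k$ annihilators are truncated to disjoint balls, each with error $\delta$, then their product maps $\Psi$ to a vector of norm at most $\delta^k$ (Lemma~\ref{lem:mult}).

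\paragraph{A non-unitary change of frame.}
We build a sum $x$ of truncated annihilators of $\Psi$, and a sum $y$ of truncated annihilators of $U\Psi$, and write
\[
\langle U\Psi,\Psi\rangle=\big\langle e^{-y}U\Psi,\ (e^{y^\dagger}e^{x})\,e^{-x}\Psi\big\rangle .
\]
Because errors multiply, $e^{-x}$ and $e^{-y}$ lengthen the two vectors very little on the exponential scale. Because the constraints disagree, $e^{y^\dagger}e^x$ has exponentially small norm. To avoid logarithmic losses we use annihilators at every site, with a truncation radius adapted to the local strength of $U$ (Proposition~\ref{prop:overlap}).

\section{Further discussion}

\subsection{Relation to earlier work}

Chang~\cite{Cha} proved Littlewood--Offord bounds for classical Ising models. In the quantum case, the Berry--Esseen theorem of Cramer, Brand\~ao, Gu\c{t}\u{a}, Alhambra and Scandi~\cite{CBG} gives $\Pr[W\in I]=O(\log^{2D}n/\sqrt n)$ for unit intervals. It applies to any lattice state with exponentially decaying correlations and extensive variance. For Gibbs states, Theorem~\ref{thm:anti} removes the hypothesis on correlations and the logarithms. It makes no claim of convergence to a Gaussian, which is false in this generality. Letting $t\to0$ in~\eqref{eq:char} recovers the variance bound of~\cite{JW}.

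It is shown in~\cite{Cat}, under weaker locality assumptions than ours, that the expectation of a Pauli string in a KMS state tends to zero as its weight grows. Theorem~\ref{thm:xor} gives the exponential rate and allows side information. Negari, Lessa and Sahu~\cite[Section IX]{NLS} ask whether fixed-charge and unrestricted thermal states are locally indistinguishable up to an exponentially small error, and prove this for finite Abelian groups at high temperature. Corollary~\ref{cor:sectors} covers every positive temperature and includes non-Abelian groups. The weights $d_\lambda^2/|G|$ are those predicted for field theories by Harlow and Ooguri~\cite{HO}.

Several ingredients of the proof are borrowed. Annihilators of the purified Gibbs state appear in~\cite{CFHL,YTZ}. Making the KMS condition quasi-local by time averaging is central to~\cite{CKG,CAN}, and detecting a local operator through local commutators is used in~\cite{CAN,JW}. A bandwidth independent of $\beta$ is what yields constants $e^{O(\beta)}$ in~\cite{Yan,JW}. Joint excitations of a purified thermal state are controlled through annihilators in~\cite{ABC}, for impurity models. Our change of frame is in the spirit of the complex rotations of McBryan and Spencer~\cite{MS} and Koma and Tasaki~\cite{KT}, although we assume no symmetry. The reduction of cellular automata to circuits on two copies is from~\cite{ANW}. To our knowledge, the product estimate for general local Hamiltonians and the resulting overlap bound are new.

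\subsection{Open questions}

We do not know whether Corollary~\ref{cor:erdos} holds for noncommuting terms whose coefficients have very different sizes. We also do not know whether the condition $\sum_i\omega_i^2\le J\Inf(U)$ can be dropped from Theorem~\ref{thm:inf}(a), or whether $c_\beta=e^{-O(1+\beta)}$ is achievable on all graphs of bounded degree. Finally, Theorem~\ref{thm:xor} hides the parity of a region from its complement. It would be interesting to show that the magnetization of an arbitrary region $S$ can be guessed from its complement with probability only $O(|S|^{-1/2})$.

\section{Preliminaries}

\subsection{Basic facts}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|O\|_\eta=\tr[O^\dagger O\eta]^{1/2}$, and $\re O=(O+O^\dagger)/2$. The function $F$ is increasing on $[0,\infty)$, with $F(0)=1$ and $F(r+s)\le F(r)F(s)$. The $k$th nearest site to $j$ lies at a distance $r$ with $F(r)\ge k$, so
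\begin{equation}\label{eq:sumF}
\sum_{i\in\Lambda}F(\dist(i,j))^{-2}\le2 .
\end{equation}

Let $\cP(S)$ be the Pauli group on $S\subseteq\Lambda$, generated by the clock and shift operators of its sites. For uniform $P\in\cP(S)$ we have $\E_P\,P^\dagger OP=\tr_S[O]\otimes\one_S/d^{|S|}$. It follows that
\begin{equation}\label{eq:infcomm}
\E_{Q\in\cP(\{j\})}\|[O,Q]\|_\eta^2=2\Inf_j(O).
\end{equation}
Expanding in Pauli strings shows that $\Inf(O)\ge\|O\|_\eta^2$ when $O$ is traceless.

\begin{fact}[Esseen~\cite{Ess}]\label{fact:esseen}
If a real random variable has characteristic function $\phi$, then for every $T>0$ it lies in an interval $I$ with probability at most $C(|I|+1/T)\int_{-T}^T|\phi(t)|\,dt$, where $C$ is absolute.
\end{fact}

\subsection{Quasi-local operators}

For a site $j$ and $p\ge0$, define
\[
\|O\|_{j,p}=\min\Big\{\sum_{r=0}^\infty F(r)^p\|O_r\|\ :\ O=\sum_rO_r,\ \ O_r\text{ supported in }B(j,r)\Big\}.
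\]
This norm dominates $\|O\|$, is invariant under adjoints, and is submultiplicative. If $B(j,r)$ meets $B(k,r')$, then $F(r)F(r')\ge F(\dist(j,k))$. Hence
\begin{equation}\label{eq:comm}
\|[O,O']\|\le2F(\dist(j,k))^{-2}\,\|O\|_{j,2}\,\|O'\|_{k,2}.
\end{equation}
We use the Lieb--Robinson bound in the following form, derived in Appendix~\ref{app:LR}.

\begin{lem}[Locality of the dynamics]\label{lem:LR}
Fix $J,p\ge1$. Let $V(s)=\sum_iV_i(s)$ be as in Definition~\ref{def:U}, with $\|V_i(s)\|\le J$. Let $\alpha$ be conjugation by its propagator over a time interval of length $t$. Let $\alpha^R$ be the same map for the generator $\sum_{i\in B(j,R)}V_i(s)$. Then for every operator $O$ and integer $R\ge0$,
\begin{align}
\|\alpha(O)-\alpha^R(O)\|&\le CF(t)^CF(R)^{-p}\|O\|_{j,p+1},\label{eq:LRa}\\
\|\alpha(O)\|_{j,p}&\le CF(t)^C\|O\|_{j,p+3}.\label{eq:LRb}
\end{align}
\end{lem}

The time averages use a filter constructed in Appendix~\ref{app:filter}. This is the only place where the two geometries are treated differently.

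\begin{lem}[Filter]\label{lem:filter}
Fix $M,\theta>0$. There is a function $f$, holomorphic near the closed upper half-plane and independent of $\beta$, such that
\[
\int_{\mathbb R} f(t)\,dt=1,\qquad \int_{\mathbb R}|t f(t)|\,F(|t|)^M\,dt\le\theta,\qquad
|f(t+is)|\le\frac{K_\beta^C}{F(|t|)^{M}(1+|t|)^{3}}
\]
for all real $t$ and all $0\le s\le\beta$.
\end{lem}

\subsection{The purified Gibbs state}

Let $\cK$ be the space of operators on $\Lambda$, with inner product $\langle X,Y\rangle=\tr[X^\dagger Y]$. It is a tensor product over the sites, so supports and the norms $\|\cdot\|_{j,p}$ make sense for operators on $\cK$. Put $\sL(O)X=OX$ and $\sR(O)X=XO$. The maps $\sL$ and $\sR$ preserve supports, operator norms and adjoints, and their images commute. The unit vector $\Psi=\sqrt\rho$ satisfies $\langle\Psi,\sL(O)\Psi\rangle=\tr[\rho O]$.

\section{Local annihilators of the Gibbs state}

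Throughout this section, $U$ is generated with strengths at most $J$. The choice $U=\one$, $V=0$ is allowed.

\subsection{Errors on disjoint regions multiply}

We view $U\sqrt\rho$ as a single time-ordered exponential. Put
\[
G(s)=iV(-s)\quad\text{for }-1\le s\le0,\qquad G(s)=\beta^{-1}\log\rho\quad\text{for }0<s\le\beta/2 .
\]
The second expression equals $-H$ up to a scalar. For $s\le s'$, define $T(s,s')$ by $T(s,s)=\one$ and $\partial_{s'}T(s,s')=T(s,s')G(s')$. Then $\partial_sT(s,s')=-G(s)T(s,s')$ and $T(-1,\beta/2)=U\sqrt\rho$.

A \emph{path} is a continuous, piecewise $C^1$ family of operators $A(s)$ for $-1\le s\le\beta/2$. Its \emph{defect} and its \emph{boundary operator} are
\[
\cE(s)=\dot A(s)+[G(s),A(s)],\qquad \sa=\sL(A(-1))-\sR(A(\beta/2)).
\]

\begin{lem}[Product estimate]\label{lem:mult}
Let $S_1,\dots,S_k\subseteq\Lambda$ be disjoint. Let $A_1,\dots,A_k$ be paths such that $A_l(s)$ and its defect $\cE_l(s)$ are supported in $S_l$ for all $s$. Then
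\[
\|\sa_1\cdots\sa_k\,(U\sqrt\rho)\|_F\le\prod_{l=1}^k\int_{-1}^{\beta/2}\|\cE_l(s)\|\,ds .
\]
\end{lem}

\begin{proof}
For times $s_1\le\dots\le s_q$, consider a product with insertions,
\[
X=T(-1,s_1)\,O_1\,T(s_1,s_2)\,O_2\cdots O_q\,T(s_q,\beta/2).
\]
Let $X[s,O]$ be the same product with one more operator $O$ inserted at time $s$. Suppose that a path $A$ commutes with $O_1,\dots,O_q$. Then $s\mapsto X[s,A(s)]$ is continuous, also at the times $s_l$, and its derivative is $X[s,\cE(s)]$ away from finitely many points. Its values at the two ends are $A(-1)X$ and $XA(\beta/2)$. Therefore
\[
\sa X=-\int_{-1}^{\beta/2}X[s,\cE(s)]\,ds .
\]
Since $A_l$ commutes with $\cE_{l'}$ for $l\ne l'$, we may apply this identity $k$ times. It shows that $(-1)^k\sa_1\cdots\sa_k(U\sqrt\rho)$ is the integral, over $(s_1,\dots,s_k)\in[-1,\beta/2]^k$, of the product with each $\cE_l(s_l)$ inserted at time $s_l$.

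Apart from the insertions, that product consists of unitaries and of powers $\rho^{\tau}$ whose exponents $\tau>0$ add up to $1/2$. The Schatten $(1/\tau)$-norm of $\rho^\tau$ is one. By H\"older's inequality, the product has Frobenius norm at most $\prod_l\|\cE_l(s_l)\|$.
\end{proof}

\subsection{Construction of the annihilators}

\begin{prop}[Annihilators]\label{prop:ann}
Fix an integer $r\ge0$ and $0<\xi\le1$. There is a number $K=K_\beta^C$ with the following property. To each site $j$ and each unitary $P$ supported in $B(j,r)$ one can assign operators $A_P$ and $\widetilde A_P$, independent of $U$, such that
\begin{equation}\label{eq:AP}
\|A_P-P\|_{j,7}\le\xi,\qquad \|\widetilde A_P\|_{j,2}\le K.
\end{equation}
Set $\sa_P^U=\sL(UA_PU^\dagger)-\sR(\widetilde A_P)$. For every integer $R\ge0$ there is a truncation $\sa_P^{U,R}$, obtained by replacing each of $UA_PU^\dagger$ and $\widetilde A_P$ with an operator supported in $B(j,R)$ and within $KF(R)^{-20}$ of it in norm. If $P_l$ is attached to the site $j_l$ and the balls $B(j_l,R_l)$ are disjoint, then
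\begin{equation}\label{eq:prod}
\big\|\sa_{P_1}^{U,R_1}\cdots\sa_{P_k}^{U,R_k}(U\sqrt\rho)\big\|_F\le\prod_{l=1}^kKF(R_l)^{-20}.
\end{equation}
\end{prop}

\begin{proof}
Let $M$ exceed the exponents of $F(t)$ in Lemma~\ref{lem:LR} for all integers $p\le22$. Take $f$ from Lemma~\ref{lem:filter}, with $\theta$ to be chosen. Write $P(t)=e^{itH}Pe^{-itH}$ and define
\begin{equation}\label{eq:path}
A(s)=\int_{\mathbb R} f(t+is)P(t)\,dt\quad(s\ge0),\qquad A(s)=U(-s)A(0)U(-s)^\dagger\quad(s\le0).
\end{equation}
Shifting the contour gives $A(s)=e^{sH}A(0)e^{-sH}$ for $s\ge0$. So $A$ is a path with zero defect. Put $A_P=A(0)$ and $\widetilde A_P=A(\beta/2)$. The boundary operator of $A$ is then $\sa_P^U$.

By~\eqref{eq:LRb} and the decay of $f$, we have $\|A(s)\|_{j,22}\le K_\beta^C$ for $s\ge0$. Applying~\eqref{eq:LRb} to $[H,P]$ and integrating in time gives $\|P(t)-P\|_{j,7}\le C|t|F(|t|)^M$, with $C$ independent of $\theta$. Hence $\|A_P-P\|_{j,7}\le C\theta$, and a small enough $\theta$ gives~\eqref{eq:AP}.

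For $q\ge r$, let $G^q$ and $A^q$ be defined like $G$ and $A$, keeping only the terms $h_i$ and $V_i$ with $i\in B(j,q)$. We ignore the scalar parts of $G$ and $G^q$, which drop out of commutators. The path $A^q$ is supported in $B(j,q+\kappa)$ and solves $\dot A^q+[G^q,A^q]=0$. We claim that
\begin{equation}\label{eq:trunc}
\|A^q(s)-A(s)\|\le K_\beta^CF(q)^{-21}\qquad\text{for }-1\le s\le\beta/2.
\end{equation}
For $s\ge0$, apply~\eqref{eq:LRa} with $p=21$ under the integral in~\eqref{eq:path}. For $s<0$, let $\alpha$ be conjugation by $U(-s)$. The left side of~\eqref{eq:trunc} is at most $\|A^q(0)-A(0)\|+\|\alpha^q(A(0))-\alpha(A(0))\|$. The first term has just been bounded, and the second is bounded by~\eqref{eq:LRa} and $\|A(0)\|_{j,22}\le K_\beta^C$.

If $R<r+5\kappa$, let $\sa_P^{U,R}$ be the boundary operator of the zero path. Since $F(R)\le C$, the approximation bound holds for a suitable $K$. Otherwise put $q=R-3\kappa$, and let $\sa_P^{U,R}$ be the boundary operator of $A^q$. The approximation bound follows from~\eqref{eq:trunc}. The defect of $A^q$ is
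\[
\cE=[G-G^q,A^q]=\big[G^{q+2\kappa}-G^q,\ A^q-A^{q-2\kappa}\big],
\]
because $G-G^{q+2\kappa}$ commutes with $A^q$, and $G^{q+2\kappa}-G^q$ commutes with $A^{q-2\kappa}$. Thus $\cE(s)$ is supported in $B(j,R)$. The first entry of the commutator has norm at most $JF(R)$, so~\eqref{eq:trunc} gives $\|\cE(s)\|\le K_\beta^CF(R)^{-20}$. The time interval has length $1+\beta/2\le K_\beta$, and Lemma~\ref{lem:mult} gives~\eqref{eq:prod}.
\end{proof}

\section{Upper bounds on overlaps}

\subsection{Warm-up: operators charged at many sites}

When the effect at each site is of order one, it is enough to work with well-separated sites.

\begin{proof}[Proof of Theorem~\ref{thm:xor}]
Assume $\|O\|=1$. Apply Proposition~\ref{prop:ann} with $U=\one$, $r=0$, $\xi=1/(8d)$ and $P=Q_j$. Let $R$ be the least integer with $KF(R)^{-20}\le\xi$, so that $F(2R)\le K_\beta^C$. Choose greedily a subset $S'\subseteq S$, of size at least $|S|/F(2R)$, whose balls $B(j,R)$ are disjoint.

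For $j\in S'$, write the truncated annihilator as $\sa_j=\sL(A_j)-\sR(\widetilde A_j)$. Then $\|A_j-Q_j\|\le2\xi$ and $\|\widetilde A_j\|\le2K$. Define
\[
\sZ_j=\sL(Q_j^\dagger)\sR(\widetilde A_j)=\sL(Q_j^\dagger A_j)-\sL(Q_j^\dagger)\,\sa_j .
\]
The hypothesis gives $\sL(O)\sZ_j=\zeta_j\sZ_j\sL(O)$. Hence, for any complex numbers $z_j$,
\begin{equation}\label{eq:gauge}
\sL(O)=\Big(\prod_{j\in S'}e^{-\zeta_jz_j\sZ_j}\Big)\sL(O)\Big(\prod_{j\in S'}e^{z_j\sZ_j}\Big).
\end{equation}

Let $|z_j|=\epsilon:=\xi/(16K^2)$, and let $\sM_j$ be $e^{z_j\sZ_j}$ or its adjoint. Expanding to first order leaves a remainder of norm at most $(4\epsilon K)^2=\epsilon\xi$. Therefore
\[
\sM_j^\dagger\sM_j=\mathsf N_j-z_j\sL(Q_j^\dagger)\,\sa_j-\bar z_j\,\sa_j^\dagger\sL(Q_j),\qquad \|\mathsf N_j\|\le1+2\re z_j+5\epsilon\xi,
\]
with every operator supported in $B(j,R)$. Multiply these identities over $j$ and take the expectation in $\Psi$. In each term, move the factors $\sa_j$ to the right and the factors $\sa_j^\dagger$ to the left. By~\eqref{eq:prod}, each contributes at most $\xi$. So
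\[
\Big\|\prod_{j\in S'}\sM_j\Psi\Big\|_F^2\le\prod_{j\in S'}(1+2\re z_j+7\epsilon\xi).
\]
Use this once with $z_j$ and once with $-\zeta_jz_j$. Identity~\eqref{eq:gauge} and Cauchy--Schwarz give
\[
|\tr[\rho O]|\le\exp\sum_{j\in S'}\big(\re[(1-\zeta_j)z_j]+7\epsilon\xi\big).
\]
Since $|1-\zeta_j|\ge1/d=8\xi$, the phase of $z_j$ can be chosen to make each summand at most $-\epsilon\xi$. Finally, $\epsilon\xi|S'|\ge c_\beta|S|$.
\end{proof}

\subsection{Vectors with incompatible annihilators}

In~\eqref{eq:char} the effect at each site can be arbitrarily small. The truncation radii must then grow, and keeping only disjoint balls would discard too many sites. The next proposition allows the balls to overlap.

\begin{definition}[Admissible family]
A family $(\sX_j)_{j\in\Lambda}$ of operators on $\cK$ is \emph{$K$-admissible} for a unit vector $\Phi$ if, for all $j$ and all integers $R\ge0$, there are operators $\sX_j^R$ supported in $B(j,R)$ such that
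\[
\|\sX_j-\sX_j^R\|\le KF(R)^{-20},\qquad \Big\|\prod_{j\in S}\sX_j^{R_j}\Phi\Big\|_F\le\prod_{j\in S}KF(R_j)^{-20},
\]
the latter whenever the balls $B(j,R_j)$, $j\in S$, are disjoint.
\end{definition}

\begin{prop}[Overlap bound]\label{prop:overlap}
Let $K\ge1$, and let $0<w_j\le K$ satisfy $w_k\le F(\dist(j,k))^2w_j$ for all $j,k$. Let $(\sX_j)$ and $(\sY_j)$ be $K$-admissible for unit vectors $\Phi$ and $\Phi'$, respectively. Suppose that
\[
\|\sX_j\|_{j,2},\ \|\sY_j\|_{j,2}\le Kw_j,\qquad \re\sum_j(\sX_j+\sY_j)\preceq-\frac1K\sum_jw_j^2\cdot\one .
\]
Then $|\langle\Phi',\Phi\rangle|\le\exp(-\epsilon^2\sum_jw_j^2)$, where $\epsilon=(2F(1))^{-10}K^{-3}$.
\end{prop}

\begin{proof}
\emph{Step 1: choice of radii.} Put $u_j=\epsilon w_j\le\epsilon K\le1$ and $\Sigma=\sum_ju_j^2$. Let $R_j\ge0$ be the least integer with $F(R_j)^{10}\ge1/u_j$. Then $F(R_j)\le F(1)u_j^{-1/10}$. Define
\[
x_j=\epsilon\sX_j^{R_j},\qquad y_j=\epsilon\sY_j^{R_j},\qquad x=\sum_jx_j,\qquad y=\sum_jy_j .
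\]
Write $j\sim k$ if $B(j,R_j)$ meets $B(k,R_k)$, so that in particular $j\sim j$. Admissibility gives
\begin{equation}\label{eq:xj}
\|x_j-\epsilon\sX_j\|\le u_j^2,\qquad \|x_j\|\le2Ku_j,\qquad \Big\|\prod_{j\in S}x_j\Phi\Big\|_F\le\prod_{j\in S}u_j^2,
\end{equation}
where $S$ is any set of sites with disjoint balls. The same bounds hold for $y_j$, $\sY_j$ and $\Phi'$.

Suppose $j\sim k$, and put $\varphi=F(\dist(j,k))$. Using $u_j\ge u_k\varphi^{-2}$, we get
\[
\varphi\le F(R_j)F(R_k)\le F(1)^2(u_ju_k)^{-1/10}\le F(1)^2u_k^{-1/5}\varphi^{1/5}.
\]
Thus $\varphi^2\le F(1)^5u_k^{-1/2}$, and so $u_k\le F(1)^5\sqrt{\epsilon K}\,\varphi^{-2}$. By~\eqref{eq:sumF},
\begin{equation}\label{eq:sparse}
\sum_{k:\,k\sim j}2Ku_k\le4KF(1)^5\sqrt{\epsilon K}=\frac18\qquad\text{for every }j.
\end{equation}

\emph{Step 2: the two vectors.} We show that
\begin{equation}\label{eq:vectors}
\|e^{-x}\Phi\|_F\le e^{2\Sigma},\qquad \|e^{-y}\Phi'\|_F\le e^{2\Sigma}.
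\end{equation}
By the Lie product formula, $e^{-x}$ is the limit of $\big(\prod_j(\one-x_j/N)\big)^N$. Number the $nN$ factors from left to right, and let $j(a)$ be the site of factor $a$. Call $a$ and $b$ adjacent if $j(a)\sim j(b)$. Expanding the product gives one term for each subset of the factors.

In a given subset, call $a$ a \emph{root} if no selected $b>a$ is adjacent to it. Otherwise call the least such $b$ the \emph{parent} of $a$. This makes the subset a rooted forest. A root commutes with every selected factor on its right, so the roots can be moved to act on $\Phi$ first. Their balls are disjoint. By~\eqref{eq:xj}, the norm of the term applied to $\Phi$ is at most a product of weights: $u_{j(a)}^2/N$ for each root $a$, and $2Ku_{j(a)}/N$ for each other vertex $a$.

Let $T_a$ be the total weight of all trees rooted at $a$ in which each child is adjacent to, and smaller than, its parent. Here the root is given weight one. Induction on $a$ and~\eqref{eq:sparse} give
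\[
T_a\le\prod_{b<a,\ j(b)\sim j(a)}\Big(1+\frac{2Ku_{j(b)}}{N}T_b\Big)\le e^{2/8}\le2 .
\]
The sum over forests is therefore at most $\prod_a(1+u_{j(a)}^2T_a/N)\le e^{2\Sigma}$. Letting $N\to\infty$ proves the first bound in~\eqref{eq:vectors}, and the second is identical.

\emph{Step 3: the operator between them.} Let $\Gamma=\sum_{j\sim k}\|[y_k^\dagger,x_j]\|$, summed over ordered pairs. By~\eqref{eq:comm} and~\eqref{eq:xj},
\[
\|[y_k^\dagger,x_j]\|\le2K^2u_ju_kF(\dist(j,k))^{-2}+4Ku_ju_k^2+2Ku_ku_j^2 .
\]
Summing with~\eqref{eq:sumF} and~\eqref{eq:sparse} gives $\Gamma\le5K^2\Sigma$.

Expand $\ad_{y^\dagger}^{q}(x)$ into nested commutators of the $y_k^\dagger$ with one $x_j$. A commutator of order $q-1$ is supported in a union of $q$ of the balls. By~\eqref{eq:sparse}, the operators $y_k^\dagger$ that meet this union have total norm at most $q/8$. Passing from order $q-1$ to order $q$ therefore multiplies the sum of the norms by at most $q/4$. Hence $\|\ad^q_{y^\dagger}(x)\|\le q!\,4^{1-q}\Gamma$ for $q\ge1$, and
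\[
\|e^{sy^\dagger}xe^{-sy^\dagger}-x\|\le2\Gamma\qquad\text{for }0\le s\le1 .
\]

The operator $\sM(s)=e^{sy^\dagger}e^{sx}$ satisfies $\dot\sM=(y^\dagger+e^{sy^\dagger}xe^{-sy^\dagger})\sM$. By the hypothesis and~\eqref{eq:xj}, we have $\re(x+y^\dagger)\preceq(2-\frac1{\epsilon K})\Sigma\cdot\one$. Differentiating the squared norm of $\sM(s)$ applied to a fixed vector now gives
\begin{equation}\label{eq:middle}
\|e^{y^\dagger}e^x\|\le\exp\Big[\Big(2+10K^2-\frac1{\epsilon K}\Big)\Sigma\Big].
\end{equation}

Finally, $\langle\Phi',\Phi\rangle=\langle e^{-y}\Phi',e^{y^\dagger}e^x\,e^{-x}\Phi\rangle$. Since $1/(\epsilon K)\ge1024K^2$, the bounds~\eqref{eq:vectors} and~\eqref{eq:middle} give $|\langle\Phi',\Phi\rangle|\le e^{-\Sigma}$.
\end{proof}

\section{The influence inequality}

\subsection{Annihilators detect influence}

Let $U$ satisfy hypothesis (a) of Theorem~\ref{thm:inf}. We may assume $\Inf(U)>0$, so that some $\omega_i$ is positive. Define
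\[
\cD(O)=UOU^\dagger-O,\qquad w_j=\sum_i\omega_iF(\dist(i,j))^{-2}.
\]
Inequality~\eqref{eq:sumF}, the Schur test and the submultiplicativity of $F$ give
\begin{equation}\label{eq:w}
0<w_j\le2J,\qquad w_k\le F(\dist(j,k))^2w_j,\qquad \sum_jw_j^2\le4\sum_i\omega_i^2\le4J\Inf(U).
\end{equation}

\begin{lem}\label{lem:D}
For every operator $O$ and site $j$, we have $\|\cD(O)\|_{j,2}\le Cw_j\|O\|_{j,7}$. In particular, $\Inf(U)\le C\sum_jw_j^2$.
\end{lem}

\begin{proof}
If $O$ is supported in $B(j,r)$, then $[V(s),O]$ is supported in $B(j,r+2\kappa)$ and has norm at most $2F(r+\kappa)^2w_j\|O\|$. Hence $\|[V(s),O]\|_{j,5}\le Cw_j\|O\|_{j,7}$ for every $O$. With $\alpha_s$ denoting conjugation by $U(1)U(s)^\dagger$, we have $\cD(O)=i\int_0^1\alpha_s([V(s),O])\,ds$. Now apply~\eqref{eq:LRb} with $p=2$. For the last statement, take $O\in\cP(\{j\})$ and use~\eqref{eq:infcomm}.
\end{proof}

\begin{lem}[Operator lower bound]\label{lem:sens}
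There are constants $r$ and $\xi$, independent of $\beta$, such that the operators $A_P$ of Proposition~\ref{prop:ann} satisfy
\[
\sum_j\E_{P\in\cP(B(j,r))}\ \cD(A_P)^\dagger\cD(A_P)\succeq\frac18\Inf(U)\cdot\one .
\]
\end{lem}

\begin{proof}
Fix a unit vector $\psi$ of the $n$ qudits and a site $j$. For a vector $\phi_P$ depending on $P\in\cP(B(j,r))$, write $\|\phi_P\|_{L^2}=(\E_P\|\phi_P\|^2)^{1/2}$. In this proof, constants do not depend on $r$ or $\xi$.

By~\eqref{eq:infcomm}, some $Q\in\cP(\{j\})$ has $\|\cD(Q)\|_\eta^2\ge2\Inf_j(U)$. By Lemma~\ref{lem:D}, there is an operator $g$ supported in $B(j,r)$ with $\|\cD(Q)-g\|\le Cw_jF(r)^{-2}$. Averaging over the Pauli group of this ball gives $\|gP\psi\|_{L^2}=\|g\|_\eta$. Therefore
\[
\sqrt{2\Inf_j(U)}\le\|\cD(Q)P\psi\|_{L^2}+Cw_jF(r)^{-2}.
\]
Next, we have the identity
\[
\cD(Q)P=\cD(QP)-UQU^\dagger\,\cD(P).
\]
The product $QP$ is again uniformly distributed, so $\|\cD(Q)P\psi\|_{L^2}\le2\|\cD(P)\psi\|_{L^2}$. Lemma~\ref{lem:D} and~\eqref{eq:AP} also give $\|\cD(P)-\cD(A_P)\|\le Cw_j\xi$. Combining these estimates and squaring,
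\[
\Inf_j(U)\le4\,\E_P\|\cD(A_P)\psi\|^2+Cw_j^2\big(F(r)^{-2}+\xi\big)^2 .
\]
Sum over $j$. By~\eqref{eq:w}, the error terms add up to at most $\Inf(U)/2$ once $r$ is a large enough constant and $\xi$ a small enough one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inf}}

\begin{proof}[Proof of part (a)]
Take $r$ and $\xi$ from Lemma~\ref{lem:sens}. Apply Proposition~\ref{prop:ann} both to $U$ and to the identity. For $P\in\cP(B(j,r))$, put
\[
\sd_P=\sa_P^U-\sa_P^{\one}=\sL(\cD(A_P)),\qquad \sX_j=\E_P\,\sd_P^\dagger\,\sa_P^{\one},\qquad \sY_j=-\E_P\,\sd_P^\dagger\,\sa_P^U .
\]
We check the hypotheses of Proposition~\ref{prop:overlap} for $\Phi=\sqrt\rho$ and $\Phi'=U\sqrt\rho$, with $K$ a suitable power of $K_\beta$.

The conditions on $w_j$ are in~\eqref{eq:w}. Lemma~\ref{lem:D} and~\eqref{eq:AP} give $\|\sd_P\|_{j,2}\le Cw_j$ and $\|\sa_P^{\one}\|_{j,2},\|\sa_P^U\|_{j,2}\le K_\beta^C$. Hence $\|\sX_j\|_{j,2},\|\sY_j\|_{j,2}\le K_\beta^Cw_j$. By Lemma~\ref{lem:sens} and~\eqref{eq:w},
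\[
\sum_j(\sX_j+\sY_j)=-\sum_j\E_P\,\sd_P^\dagger\sd_P\preceq-\frac{1}{32J}\sum_jw_j^2\cdot\one .
\]
Define $\sX_j^R$ and $\sY_j^R$ by replacing $\sa_P^{\one}$ and $\sa_P^U$ with their truncations, also inside $\sd_P$. This changes $\sX_j$ and $\sY_j$ by at most $K_\beta^CF(R)^{-20}$. In a product over disjoint balls, all the truncated factors $\sd_P^\dagger$ can be moved to the left. Each has norm at most $K_\beta^C$, and~\eqref{eq:prod} bounds what remains. So both families are $K_\beta^C$-admissible.

Proposition~\ref{prop:overlap} gives $|\tr[\rho U]|=|\langle\Phi',\Phi\rangle|\le\exp(-c_\beta\sum_jw_j^2)$. The last statement of Lemma~\ref{lem:D} finishes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
Take two copies of the system, and merge the two copies of each site into one qudit of dimension $d^2$. Then $\rho\otimes\rho$ is the Gibbs state of $\frac12(H\otimes\one+\one\otimes H)$ at inverse temperature $2\beta$, and $K_{2\beta}\le K_\beta^C$. We show that $U\otimes U^\dagger$ satisfies hypothesis (a), with range $2\kappa$.

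Let $\Pi_i$ project onto the antisymmetric subspace of the two copies of site $i$. Put $\Pi_i'=(U\otimes\one)\Pi_i(U^\dagger\otimes\one)$, $N=\sum_i\Pi_i$ and $N'=\sum_i\Pi_i'$. The operator $e^{i\pi N}$ exchanges the copies. Hence the path $e^{i\pi sN'}e^{-i\pi sN}$ runs from the identity to $U\otimes U^\dagger$, and its generator has the terms
\[
V_i(s)=\pi\,e^{i\pi sN'}(\Pi_i'-\Pi_i)\,e^{-i\pi sN'} .
\]
The operators $\Pi'_k$ commute with each other, and $\Pi_k'$ is supported in $B(k,\kappa)$. So $V_i(s)$ is supported in $B(i,2\kappa)$.

With $Q$ uniform in the Pauli group of one copy of site $i$, we have $\one-2\Pi_i=d\,\E_Q\,Q\otimes Q^\dagger$. The operator $UQU^\dagger-Q$ acts on at most $F(\kappa)$ qudits, where $\|\cdot\|$ and $\|\cdot\|_\eta$ are comparable. Using~\eqref{eq:infcomm},
\[
\|V_i(s)\|\le C\,\E_Q\|UQU^\dagger-Q\|_\eta\le C\sqrt{\Inf_i(U)}\le C .
\]
On the other hand, $\Inf_i(U\otimes U^\dagger)=1-(1-\Inf_i(U))^2\ge\Inf_i(U)$. So part (a) applies with $J=C$, and
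\[
|\tr[\rho U]|^2=\big|\tr[(\rho\otimes\rho)(U\otimes U^\dagger)]\big|\le e^{-c_\beta\Inf(U)}.\qedhere
\]
\end{proof}

\section{From influence to anticoncentration}

\begin{proof}[Proof of Theorem~\ref{thm:anti}]
Assign each $E_\ell$ to the center of a ball of radius $\kappa$ that contains its support. This writes $W=\sum_iW_i$. By orthonormality, each center receives at most $d^{2F(\kappa)}$ terms, and
\[
\|W_i\|\le C\|v\|_\infty,\qquad \sum_i\|W_i\|^2\le C\|v\|_2^2 .
\]
Let $|t|\le t_0/\|v\|_\infty$ with $t_0\le1$. The unitary $U=e^{itW}$ is generated with strengths $\omega_i=|t|\|W_i\|\le C$, and $\sum_i\omega_i^2\le Ct^2\|v\|_2^2$. For $Q\in\cP(\{j\})$, Taylor's theorem gives
\[
\big\|UQU^\dagger-Q-it[W,Q]\big\|\le\frac{t^2}{2}\big\|[W,[W,Q]]\big\|\le Ct_0|t|\sum_{i\in B(j,\kappa)}\|W_i\| .
\]
Take the root mean square over $Q$ and the $\ell_2$ norm over $j$. By~\eqref{eq:infcomm} and $\Inf(W)\ge\|W\|_\eta^2=\|v\|_2^2$,
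\[
\sqrt{2\Inf(U)}\ge(\sqrt2-Ct_0)\,|t|\,\|v\|_2 .
\]
For a small enough constant $t_0$ this gives $\Inf(U)\ge t^2\|v\|_2^2/2$. Theorem~\ref{thm:inf}(a) then applies with $J=C$ and proves~\eqref{eq:char}.

The right side of~\eqref{eq:char} has integral $\sqrt{\pi/c_\beta}/\|v\|_2$ over the real line. Fact~\ref{fact:esseen} with $T=t_0/\|v\|_\infty$ gives~\eqref{eq:ball}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:erdos}]
For every $t$, the unitary $e^{itW}$ is a cellular automaton of range $2\kappa$. Let $S$ be the set of sites acted on by some term with $|v_\ell|\ge1$. Then $|S|\ge N/C$.

For $j\in S$, choose a Pauli operator $Q$ on site $j$ that anticommutes with such a term. Let $W_Q$ be the sum of the terms of $W$ that anticommute with $Q$. Then $Q^\dagger e^{-itW}Qe^{itW}=e^{2itW_Q}$, so
\[
\|[e^{itW},Q]\|_\eta^2=4\tr[\eta\sin^2(tW_Q)].
\]
The operator $W_Q$ acts on at most $F(2\kappa)$ qubits, and $\|W_Q\|_\eta\ge1$. It therefore has an eigenvalue $\nu_j$ with $|\nu_j|\ge1$, whose eigenspace has weight at least $2^{-F(2\kappa)}$ in $\eta$. By~\eqref{eq:infcomm}, $\Inf_j(e^{itW})\ge\sin^2(t\nu_j)/C$.

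We finish as in the Fourier proof of the classical bound~\cite{Hal}. Theorem~\ref{thm:inf}(b) and H\"older's inequality give
\[
\int_{-1}^1|\tr[\rho e^{itW}]|\,dt\le\max_{j\in S}\int_{-1}^1e^{-c_\beta|S|\sin^2(t\nu_j)}dt\le\frac{C}{\sqrt{c_\beta|S|}} .
\]
The last step uses periodicity and $|\nu_j|\ge1$. Now apply Fact~\ref{fact:esseen} with $T=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sectors}]
With $\chi_\lambda$ the character and $dg$ the normalized Haar measure,
\[
\Pi_\lambda=d_\lambda\int_G\overline{\chi_\lambda(g)}\,u(g)^{\otimes n}\,dg .
\]
Put $\gamma(g)=1-|\tr u(g)|^2/d^2$, so that $\Inf(u(g)^{\otimes n})=n\gamma(g)$. The induced homomorphism $G\to PU(d)$ is injective, and hence an embedding. So $\gamma$ vanishes only at the identity, where its Hessian is positive definite. Theorem~\ref{thm:inf}(b) and $|\chi_\lambda|\le d_\lambda$ give
\[
\tr[\rho\,\Pi_\lambda]\le d_\lambda^2\int_Ge^{-c_\beta n\gamma(g)}dg\le Cd_\lambda^2(c_\beta n)^{-\dim G/2}.
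\]

Now let $G$ be finite, and let $O$ be supported in $X$ with $\|O\|\le1$. The identity element contributes $(d_\lambda^2/|G|)\tr[O\rho]$ to $\tr[O\Pi_\lambda\rho]$. Expand $O$ in Pauli strings $P$. By Cauchy--Schwarz, the coefficients have $\ell_1$ norm at most $d^{|X|}$. For every other $g$, the product unitary $Pu(g)^{\otimes n}$ has influence at least $(n-|X|)/C$. Theorem~\ref{thm:inf}(b) and $\int_G|\chi_\lambda|\,dg\le1$ bound the total contribution of these elements by the right side of~\eqref{eq:sectors}. Maximizing over $O$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:LR}}\label{app:LR}

We start from the series form of the Lieb--Robinson bound~\cite{LR,NSY}. If $\alpha_s$ is the evolution over a time $s$ under any sub-collection of the terms $V_i$, then
\[
\|[\alpha_s(O),O']\|\le2\|O\|\|O'\|\sum_{k\ge0}\frac{(2Js)^k}{k!}N_k .
\]
Here $N_k$ counts the sequences of $k$ balls $B(i,\kappa)$ that link the supports of $O$ and $O'$, with consecutive sets intersecting.

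Let $O$ be supported in $B(j,r)$, and suppose first that $R\ge r$. Duhamel's formula bounds $\|\alpha(O)-\alpha^R(O)\|$ by a time integral of such commutators, with $O'=V_i$, summed over $i\notin B(j,R)$. Count $B(i,\kappa)$ as the last ball of the sequence. There are at most $F(r)F(2\kappa)^k$ sequences of length $k$, and none if $2\kappa k<R-r$. So for every $\mu>0$,
\[
\|\alpha(O)-\alpha^R(O)\|\le F(r)\|O\|\sum_{k\ge(R-r)/(2\kappa)}\frac{(2JF(2\kappa)t)^k}{k!}\le F(r)\|O\|\,e^{-\mu(R-r-\nu t)},
\]
where $\nu=\lceil2JF(2\kappa)e^{2\kappa\mu}/\mu\rceil$.

Choose $\mu$ so that $F(x)^p\le e^{\mu x}$ for all $x\ge0$, and put $x=\max(0,R-r-\nu t)$. Together with the trivial bound $2\|O\|$, and with $F(R)\le F(r)F(t)^\nu F(x)$, this gives for every $R\ge0$
\[
\|\alpha(O)-\alpha^R(O)\|\le2F(r)F(x)^{-p}\|O\|\le2F(t)^{\nu p}F(r)^{p+1}F(R)^{-p}\|O\| .
\]
Decomposing a general operator proves~\eqref{eq:LRa}.

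For~\eqref{eq:LRb}, again let $O$ be supported in $B(j,r)$, and write
\[
\alpha(O)=\alpha^r(O)+\sum_{R\ge r}\big(\alpha^{R+1}(O)-\alpha^R(O)\big).
\]
For $R\ge r$, the operator $\alpha^R(O)$ is supported in $B(j,R+\kappa)$. Using~\eqref{eq:LRa} with $p+2$ in place of $p$,
\[
\|\alpha(O)\|_{j,p}\le F(r+\kappa)^p\|O\|+CF(t)^CF(r)^{p+3}\|O\|\sum_{R\ge r}\frac{F(R+1+\kappa)^p}{F(R)^{p+2}} .
\]
The sum is bounded by a constant, since $F(R)\ge R+1$ at integers. \qed

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

We first find a function $g$, holomorphic near the closed upper half-plane, with $\int_{\mathbb R}g=1$ and
\begin{equation}\label{eq:g}
|g(t+is)|\le K_s^C\,F(|t|)^{-M}(1+|t|)^{-3}\qquad\text{for }t\in\mathbb R,\ s\ge0 .
\end{equation}

On a lattice, take $g$ proportional to $(\sin z/z)^{2N}$, where $N$ is an integer with $2N\ge DM+3$. Then $|g(t+is)|\le Ce^{2Ns}(1+|t|)^{-2N}$, which gives~\eqref{eq:g}.

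On a graph, take $g(z)=\frac{eN}{2\pi}\Gamma(1-iNz)$ with $N\ge M\log\Delta+3$. Mellin inversion gives $\int_{\mathbb R}\Gamma(1+it)\,dt=2\pi/e$, so $g$ has integral one. Rotating the contour in Euler's integral by $\pm\pi/3$ gives $|\Gamma(a+it)|\le2^a\Gamma(a)e^{-|t|}$ for $a>0$. Hence
\[
|g(t+is)|\le C\,2^{Ns}\,\Gamma(1+Ns)\,e^{-N|t|},
\]
which again gives~\eqref{eq:g}.

Now put $f(z)=\sigma^{-1}g(z/\sigma)$ with $0<\sigma\le1$. Then $\int_{\mathbb R} f=1$, and
\[
\int_{\mathbb R}|tf(t)|F(|t|)^Mdt\le\sigma\int_{\mathbb R}|tg(t)|F(|t|)^Mdt\le C\sigma .
\]
Fix $\sigma$ so that the right side is at most $\theta$. For $0\le s\le\beta$ we have $K_{s/\sigma}\le K_\beta^C$, so~\eqref{eq:g} gives the required bound on $f(t+is)$. \qed

\end{document}
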